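# The Regularized Operator Extrapolation Algorithm without 2-Uniform Convexity: Divergence and a Sharp Threshold for Regular Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semenov and Kharkov proved strong convergence of the Halpern-regularized operator extrapolation algorithm in Hilbert spaces. They suggested that it extends, with the Alber projection, to uniformly convex and uniformly smooth Banach spaces. We show how far the direct extension goes. If the space is not 2-uniformly convex, then for any steps bounded away from zero the iterates grow exponentially on some problem with a rank-one operator. Suitable vanishing steps, chosen from the modulus of convexity, restore strong convergence in every smooth uniformly convex space.

In $L_p$, $2<p<\infty$, we give a necessary and sufficient condition for convergence on all solvable monotone Lipschitz problems. It applies to bounded steps with $\lambda_{n+1}/\lambda_n\to1$ and Halpern weights $\alpha_n$ with $\alpha_n/\lambda_n$ monotone. For $\lambda_n=(n+1)^{-a}$ and $\alpha_n=(n+1)^{-b}$, where $a\ge0$ and $0<b\le1$, convergence to the generalized projection of the anchor is guaranteed exactly when $(1-2/p)b<a<b$. For the same class of steps, no residual estimate $O(n^{-s})$ with $s>1/(p-1)$ holds on all unconstrained problems in $L_p$.

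**Keywords**

variational inequality, operator extrapolation, Halpern method, Alber projection, modulus of convexity, lower bound, strong convergence

## 1. Introduction

This article studies how far the algorithm of Semenov and Kharkov [1] can be carried outside Hilbert spaces.

Monotone Lipschitz variational inequalities in a Hilbert space can be solved with steps bounded away from zero. The methods of Korpelevich [2] and Popov [3] do this, and so does the forward-reflected-backward, or operator extrapolation, method [4]. These methods converge weakly. In [1], operator extrapolation is combined with the Halpern scheme [5], and the resulting algorithm converges strongly whenever $0<\inf\lambda_n\le\sup\lambda_n<1/(2L)$; see also [6]. Anchoring gives residual estimates $O(1/n)$ for extragradient schemes [7, 8]. For the unregularized method applied to inclusions, the constant $1/(2L)$ is sharp [9].

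In Banach spaces the metric projection is usually replaced by the Alber projection [10]. The convergence theorems in [11–13] keep the steps bounded away from zero, but they assume that the space is 2-uniformly convex. This excludes $L_p$ with $p>2$. For such spaces there are line search methods [14] and iterative regularization with vanishing steps [15]. The usual analysis of the latter does not use Lipschitz continuity, and its error per step is the modulus of smoothness of the dual space at $\lambda_n$. In $L_p$ this leads to the requirement $\lambda_n^{p/(p-1)}=o(\alpha_n)$.

The article [1] closes with two suggestions. One is that $\|Ax_n\|=O(1/n)$ for unconstrained problems in Hilbert space. The other is that the algorithm has an analogue with the Alber projection in uniformly convex and uniformly smooth spaces. For the direct analogue we prove the following.

- Steps bounded away from zero can guarantee convergence, or even boundedness, if and only if the space is 2-uniformly convex (Theorem 2, Corollary 1).
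- In every smooth uniformly convex space, strong convergence holds under a condition involving the modulus of convexity, provided $\alpha_n/\lambda_n$ tends to zero with bounded variation (Theorem 1). For regular parameters, a condition of this form is necessary in each space for a guarantee that is uniform over problems (Theorem 3).
- In $L_p$, $p>2$, the exponent $p/(p-1)$ can be replaced by $p/(p-2)$. For regular parameters, a fixed planar problem shows that the resulting condition is necessary (Theorem 4). The same problem rules out the estimate $O(1/n)$ in $L_p$ (Corollary 2).

We know of no earlier proof that 2-uniform convexity is necessary here, and of no earlier exact step condition in $L_p$, $p>2$.

Several ideas are borrowed. Trading a quadratic term for a uniformly convex one at the cost of an additive error goes back to [16]. The averaging argument follows Bruck [17], and the bounded variation condition appears in continuous time in [18]. In the planar example, oscillation across a valley causes drift along it, an effect known from gradient descent at the edge of stability [19].

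## 2. Preliminaries and problem statement

Throughout, $E$ is a real smooth uniformly convex Banach space with $\dim E\ge2$. Its normalized duality mapping $J:E\to E^*$ is a homogeneous bijection. We consider the variational inequality

$$\text{find } x\in C:\quad \langle Ax,u-x\rangle\ge0\quad\forall u\in C.\tag{1}$$

We call (1) a *problem with constant $L$* if:

- $C\subseteq E$ is closed and convex;
- $A:E\to E^*$ is monotone and $L$-Lipschitz on $C$;
- the solution set $S$ is nonempty.

By Minty's lemma,

$$S=\{x\in C:\ \langle Au,x-u\rangle\le0\ \ \forall u\in C\},\tag{2}$$

so $S$ is closed and convex. Put

$$D(u,v)=\tfrac12\|u\|^2-\langle Jv,u\rangle+\tfrac12\|v\|^2\ \ge\ \tfrac12(\|u\|-\|v\|)^2 .$$

The Alber projection $\Pi_Kv$ is the minimizer of $D(\cdot,v)$ on a nonempty closed convex set $K$. We use two standard facts [10]:

$$z=\Pi_KJ^{-1}g\iff z\in K,\quad\langle Jz-g,u-z\rangle\ge0\quad\forall u\in K,\tag{3}$$

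$$\langle Jw-Jv,w-u\rangle=D(u,w)+D(w,v)-D(u,v).\tag{4}$$

The modulus of convexity of $E$ is

$$\delta(t)=\inf\{1-\|a+b\|/2:\ \|a\|=\|b\|=1,\ \|a-b\|\ge t\},\qquad 0\le t\le2.$$

The space is 2-uniformly convex if $\delta(t)\ge ct^2$ for some $c>0$. Our results are expressed through the function

$$\omega(\mu)=\sup_{0\le t\le2}\big(\mu t^2-\delta(t)\big),\qquad\mu>0.\tag{5}$$

It satisfies $\max\{0,4\mu-1\}\le\omega(\mu)\le4\mu$. The ratio $\omega(\mu)/\mu$ is nondecreasing and, by uniform convexity, tends to zero as $\mu\to0$. Moreover, $\omega(\mu)=0$ for some $\mu>0$ exactly when $E$ is 2-uniformly convex. In $L_p$, $p>2$, Clarkson's inequality gives $\delta(t)\ge(t/2)^p/p$, and hence

$$\omega(\mu)\le c_p\,\mu^{p/(p-2)}.\tag{6}$$

**Lemma 1.** If $\|u\|,\|v\|\le M$ and $\mu>0$, then

$$\mu\|u-v\|^2\le D(u,v)+2\omega(\mu)M^2.\tag{7}$$

In particular, $D(u,v)\to0$ implies $\|u-v\|\to0$, uniformly on bounded sets.

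**Proof.** Write $u=ra$, $v=sb$ with unit vectors $a,b$ and $r,s\in[0,M]$. Put $t=\|a-b\|$. Then

$$D(u,v)=\tfrac12(r-s)^2+rs\big(2-\langle Jb,a+b\rangle\big)\ge\tfrac12(r-s)^2+2rs\,\delta(t).$$

Also $\|u-v\|\le|r-s|+t\min\{r,s\}$, so $\|u-v\|^2\le2(r-s)^2+2rst^2$. Therefore

$$\mu\|u-v\|^2-D(u,v)\le\tfrac12(4\mu-1)(r-s)^2+2rs\big(\mu t^2-\delta(t)\big)\le\tfrac12\omega(\mu)(r+s)^2 .$$

The last assertion follows because $\omega(\mu)/\mu\to0$. ■

The Halpern weights always satisfy

$$\alpha_n\in(0,1),\qquad\alpha_n\to0,\qquad\sum_{n=1}^\infty\alpha_n=+\infty.\tag{8}$$

Put $q_{k,n}=\prod_{i=k+1}^n(1-\alpha_i)$, with $q_{n,n}=1$. We recall some elementary facts about recurrent inequalities.

**Lemma 2.**

1. For fixed $k$ we have $q_{k,n}\to0$. Also $\sum_{k=m}^n\alpha_kq_{k,n}=1-q_{m-1,n}$.
2. If $\xi_{k+1}\le(1-\alpha_k)\xi_k+c_k$ for $m\le k\le n$, then $\xi_{n+1}\le q_{m-1,n}\xi_m+\sum_{k=m}^nc_kq_{k,n}$. The same holds with both inequalities reversed.
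3. If $c_k=o(\alpha_k)$ or $\sum|c_k|<\infty$, then $\sum_{k=1}^nc_kq_{k,n}\to0$.

## 3. The algorithm in a Banach space

The Banach space analogue is not written out in [1]. We use the standard transcription, in which the linear combination is formed in $E^*$, as in [13].

**Algorithm 1. Regularized operator extrapolation with the Alber projection.**

**Initialization.** Choose an anchor $y\in E$, points $x_0,x_1\in C$, positive steps $(\lambda_n)_{n\ge0}$ and weights $(\alpha_n)_{n\ge1}$ satisfying (8).

**Iterations.** For $n\ge1$ put

$$x_{n+1}=\Pi_CJ^{-1}\big(\alpha_nJy+(1-\alpha_n)Jx_n-\lambda_nAx_n-(1-\alpha_n)\lambda_{n-1}(Ax_n-Ax_{n-1})\big).$$

In a Hilbert space this is Algorithm 1 of [1]. Put $\omega_n=\omega(2L\lambda_{n-1})$ and $\varepsilon_n=\alpha_n/\lambda_n$. We consider the conditions

$$\Omega_n:=\sum_{k=1}^n\omega_kq_{k,n}\to0,\tag{9}$$

$$\varepsilon_n\to0,\qquad\sum_{n=1}^\infty|\varepsilon_{n+1}-\varepsilon_n|<\infty.\tag{10}$$

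By Lemma 2, condition (9) holds if $\omega_n=o(\alpha_n)$.

**Remark 1.** In every space $E$ both conditions can be met without knowing $L$. Take $\lambda_n=(n+1)^{-1/2}$ and $\alpha_n=\lambda_n\varepsilon_n$, where

$$\varepsilon_n=\max\Big\{\lambda_n,\ \Big(\frac{\omega(\sqrt{\lambda_n})}{4\sqrt{\lambda_n}}\Big)^{1/2}\Big\}.$$

Then $\varepsilon_n$ is nonincreasing and tends to zero, and (8) holds. For large $n$ we have $\omega_n\le8L\lambda_{n-1}\varepsilon_n^2=o(\alpha_n)$.

## 4. Main inequalities

Fix a problem with constant $L$ and let $z=\Pi_Sy$. Put

$$e_n=\lambda_{n-1}(Ax_n-Ax_{n-1}),\qquad d_n=D(x_n,x_{n-1}),\qquad M_n=\max\{\|y\|,\|z\|,\|x_0\|,\dots,\|x_n\|\}.$$

The Banach space form of the energy used in [1] is

$$\xi_n(u)=D(u,x_n)-\langle e_n,x_n-u\rangle+\tfrac12d_n .$$

**Lemma 3.** For all $n\ge1$,

$$\xi_n(z)\ge\tfrac34D(z,x_n)-\omega_nM_n^2.\tag{11}$$

If $\alpha_n\le1/4$ and $u\in C$, then

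$$\xi_{n+1}(u)+\lambda_n\langle Au,x_{n+1}-u\rangle\le(1-\alpha_n)\xi_n(u)+\alpha_n\big(D(u,y)-D(x_{n+1},y)\big)+\omega_nM_{n+1}^2.\tag{12}$$

**Proof.** If $w,x_n,x_{n-1}$ have norms at most $M$, then (7) with $\mu=2L\lambda_{n-1}$ gives

$$|\langle e_n,w-x_n\rangle|\le\tfrac12L\lambda_{n-1}\big(\|x_n-x_{n-1}\|^2+\|w-x_n\|^2\big)\le\tfrac14\big(d_n+D(w,x_n)\big)+\omega_nM^2.\tag{13}$$

Taking $w=z$ proves (11).

Since $\lambda_nAx_n=\lambda_nAx_{n+1}-e_{n+1}$, property (3) yields

$$\big\langle\alpha_n(Jx_{n+1}-Jy)+(1-\alpha_n)(Jx_{n+1}-Jx_n)+\lambda_nAx_{n+1}-e_{n+1}+(1-\alpha_n)e_n,\ x_{n+1}-u\big\rangle\le0.$$

We apply (4) to the first two terms and rearrange:

$$\begin{aligned}\xi_{n+1}(u)+\lambda_n\langle Ax_{n+1},x_{n+1}-u\rangle\le{}&(1-\alpha_n)\xi_n(u)+\alpha_n\big(D(u,y)-D(x_{n+1},y)\big)\\&-\big(\tfrac12-\alpha_n\big)d_{n+1}-\tfrac{1-\alpha_n}2d_n-(1-\alpha_n)\langle e_n,x_{n+1}-x_n\rangle.\end{aligned}$$

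By (13) with $w=x_{n+1}$, the last line is at most $\omega_nM_{n+1}^2$. Monotonicity of $A$ now gives (12). ■

**Lemma 4.** Let (9) hold. Choose $m\ge1$ so that $\alpha_n\le1/4$ and $\Omega_n\le1/16$ for $n\ge m$. Then for $n\ge m$

$$\tfrac34D(z,x_{n+1})\le q_{m-1,n}|\xi_m(z)|+\sum_{k=m}^n\alpha_kq_{k,n}\big(D(z,y)-D(x_{k+1},y)\big)+(\Omega_n+\Omega_{n+1})M_{n+1}^2.\tag{14}$$

Moreover, $\sup_nM_n\le KM_1$ and $|\xi_m(z)|\le KM_1^2$, where $K$ depends only on $E$, $L$ and the parameter sequences.

**Proof.** Take $u=z$ in (12) and drop the nonnegative term $\lambda_n\langle Az,x_{n+1}-z\rangle$. Lemma 2, inequality (11) and $\omega_{n+1}\le\Omega_{n+1}$ then give (14).

Next we bound the first $m$ iterates. Let $g_n$ be the argument of $J^{-1}$ in the algorithm, and put $g_n'=g_n+\lambda_nAz$. Then $\|g_n'\|_*\le k_nM_n$, where $k_n=1+2L(\lambda_n+\lambda_{n-1})$. From (3) and $z\in S$ we obtain $\langle Jx_{n+1}-g_n',x_{n+1}-z\rangle\le0$. Hence

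$$\|x_{n+1}\|^2\le M_n\|x_{n+1}\|+k_nM_n(\|x_{n+1}\|+M_n),$$

so $M_{n+1}\le(k_n+2)M_n$. This gives the required bounds for $M_m$ and for $|\xi_m(z)|\le(3+4L\lambda_{m-1})M_m^2$.

Finally, let $n\ge m$ and $M_{n+1}>\max\{M_n,4M_1\}$. Then $\|x_{n+1}\|=M_{n+1}$ and $D(z,x_{n+1})\ge\frac9{32}M_{n+1}^2$. By (14),

$$\big(\tfrac{27}{128}-\tfrac18\big)M_{n+1}^2\le|\xi_m(z)|+2M_1^2 .$$

This bounds the whole sequence $(M_n)$. ■

## 5. Strong convergence

We also record a uniform statement for anchors that already solve the problem. Let $\Delta_n(L)$ be the supremum of $\|x_n-y\|$ over all problems in $E$ with constant $L$ and all $y\in S$, $x_0,x_1\in C$ of norm at most one.

**Theorem 1.** Let (9) hold. Then $\Delta_n(L)\to0$. If (10) also holds, then for every problem with constant $L$ and all initial data, Algorithm 1 converges strongly to $z=\Pi_Sy$.

**Proof.** If $y\in S$, then $z=y$ and the sum in (14) is nonpositive. The first assertion follows from Lemmas 4 and 1.

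Now let $y$ be arbitrary and assume (10). Consider the bounded sequence of averages

$$\bar x_n=\frac1{1-q_{m-1,n}}\sum_{k=m}^n\alpha_kq_{k,n}x_{k+1}\in C.$$

Fix $u\in C$. The steps are bounded, because $8L\lambda_{n-1}-1\le\omega_n\to0$. Thus $(\xi_n(u))$ is bounded, and $\zeta_n=\varepsilon_n\xi_n(u)$ tends to zero. Multiplying (12) at index $k\ge m$ by $\varepsilon_k$ gives

$$\zeta_{k+1}\le(1-\alpha_k)\zeta_k-\alpha_k\langle Au,x_{k+1}-u\rangle+K_u\big(|\varepsilon_{k+1}-\varepsilon_k|+\varepsilon_k\alpha_k+\omega_k\big),$$

where $K_u$ does not depend on $k$. By Lemma 2, (9) and (10),

$$(1-q_{m-1,n})\langle Au,\bar x_n-u\rangle\le q_{m-1,n}\zeta_m-\zeta_{n+1}+o(1)=o(1).$$

By (2), every weak cluster point of $(\bar x_n)$ belongs to $S$.

The function $D(\cdot,y)$ is convex and weakly lower semicontinuous, and $z$ minimizes it on $S$. Since $E$ is reflexive, it follows that $\liminf D(\bar x_n,y)\ge D(z,y)$. By convexity, the sum in (14) is at most

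$$(1-q_{m-1,n})\big(D(z,y)-D(\bar x_n,y)\big).$$

Hence $D(z,x_n)\to0$, and Lemma 1 gives $x_n\to z$. ■

## 6. Lower bounds in an arbitrary space

We now show that an error of the form appearing in (12) really occurs, in every space. The feasible set will be the cone over a nearly flat arc of the unit sphere.

**Lemma 5.** Let $\mu>0$ and suppose that $\gamma=\omega(10^{-4}\mu)>0$. Then there are unit vectors $u_+,u_-$, a unit vector $y$ in the convex cone they generate, a functional $f$ with $\|f\|_*=1$, and numbers $\varphi>0$, $\sigma\in[0,1]$ such that

$$\langle f,y\rangle=0,\qquad\pm\langle f,u_\pm\rangle\ge\varphi,\qquad\mu\varphi^2\ge\sigma+\gamma,$$

$$\langle Jw,u_\pm\rangle\ge1-\sigma\quad\text{for }w\in\{y,u_+,u_-\}.$$

**Proof.** We first find unit vectors $a,b$ for which $t=\|a-b\|$ and $\beta=1-\|a+b\|/2$ satisfy

$$\beta\le1/5,\qquad\mu t^2/64-5\beta\ge\gamma.\tag{15}$$

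If $\mu<500$, use (5) to choose them with $10^{-4}\mu t^2-\beta\ge\gamma/5$. This implies (15). If $\mu\ge500$, take any pair with $t=2/5$. Then $\beta\le t/2=1/5$ and

$$\mu t^2/64-5\beta\ge\mu/400-1\ge\mu/2000\ge\gamma.$$

Let $y,u_+,u_-$ be the normalizations of

$$\tilde y=\frac{a+b}2,\qquad\tilde u_+=\frac{3a+b}4,\qquad\tilde u_-=\frac{a+3b}4 .$$

The vector $\tilde y$ is the midpoint of $\tilde u_+$ and $\tilde u_-$. Also $\tilde y=\frac23\tilde u_++\frac13b=\frac23\tilde u_-+\frac13a$, so all three vectors have norms in $[1-\frac32\beta,1]$.

Let $\tilde w$ be one of them and $w$ its normalization. The numbers $1-\langle Jw,a\rangle$ and $1-\langle Jw,b\rangle$ are nonnegative. A convex combination of them, with both weights at least $1/4$, equals $1-\|\tilde w\|\le\frac32\beta$. Their sum is therefore at most $6\beta$, and

$$\langle Jw,\tilde u_\pm\rangle\ge1-\tfrac34\cdot6\beta\ge1-5\beta\ge0.$$

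Normalizing $\tilde u_\pm$ preserves this bound.

For every real $s$,

$$\|(a-b)-s(a+b)\|\ge\max\big\{t-2|s|,\ \big||1-s|-|1+s|\big|\big\}\ge t/2.$$

The Hahn–Banach theorem gives a unit functional $f$ with $\langle f,a+b\rangle=0$ and $\langle f,a-b\rangle\ge t/2$. Then $\pm\langle f,u_\pm\rangle\ge t/8$. It remains to put $\varphi=t/8$ and $\sigma=5\beta$. ■

**Theorem 2.** Let $L,\mu>0$ and $\gamma=\omega(10^{-4}\mu)>0$. With the objects of Lemma 5, let $C$ be the convex cone generated by $u_+$ and $u_-$, and put

$$Ax=L\langle f,x\rangle f,\qquad x_0=x_1=u_+ .$$

This is a problem with constant $L$, and $y\in S$. If $L\lambda_k\ge\mu$ for $1\le k\le n$, then

$$\|x_{n+1}\|\ge(1+\gamma)\big(\alpha_n+(1-\alpha_n)\|x_n\|\big)\ge1.\tag{16}$$

In particular, if $L\lambda_n\ge\mu$ for all $n\ge1$, then $\liminf\|x_{n+1}\|/\|x_n\|\ge1+\gamma$.

**Proof.** The operator is monotone and $L$-Lipschitz. Since $y\in C$ and $Ay=0$, we have $y\in S$. We show by induction that the iterates alternate between the two edges of $C$.

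Suppose that $x_n=\|x_n\|u_+$, $\|x_n\|\ge1$ and $\langle f,x_n-x_{n-1}\rangle\ge0$. This is true for $n=1$. Put $r=\alpha_n+(1-\alpha_n)\|x_n\|$, so that $1\le r\le\|x_n\|$. Then $x_{n+1}=\Pi_CJ^{-1}g$, where

$$g=\alpha_nJy+(1-\alpha_n)\|x_n\|Ju_+-sf,\qquad s\ge L\lambda_n\langle f,x_n\rangle\ge\mu\varphi r.$$

Put $\rho=\langle g,u_-\rangle$. By Lemma 5,

$$\rho\ge r(1-\sigma+\mu\varphi^2)\ge(1+\gamma)r,$$

$$\langle g,u_+\rangle\le r(1-\mu\varphi^2)\le r(1-\sigma)\le\rho\langle Ju_-,u_+\rangle .$$

Thus $J(\rho u_-)-g$ vanishes at $u_-$ and is nonnegative at $u_+$. By (3), $x_{n+1}=\rho u_-$. This proves (16), and also the induction hypothesis at $n+1$ with $(u_+,u_-,f)$ replaced by $(u_-,u_+,-f)$. ■

**Corollary 1.** For each $L>0$ the following are equivalent.

1. $E$ is 2-uniformly convex.
2. For some parameters with $\inf\lambda_n>0$, Algorithm 1 converges strongly to $\Pi_Sy$ for all problems with constant $L$ and all initial data.
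3. For some parameters with $\inf\lambda_n>0$, its iterates are bounded for all such problems and data.

**Proof.** If $\delta(t)\ge ct^2$, apply Theorem 1 with $\lambda_n=c/(2L)$ and $\alpha_n=1/(n+1)$. Thus 1 implies 2, which implies 3. If 1 fails, then $\omega$ is positive everywhere, and Theorem 2 with $\mu=L\inf\lambda_n$ shows that 3 fails. ■

**Remark 2.** The adaptive rule of [1, Algorithm 2], with parameter $\tau$, produces steps $\lambda_n\ge\min\{\lambda_1,\tau/L\}$. By Theorem 2, it too diverges exponentially on some problem whenever $E$ is not 2-uniformly convex.

**Remark 3.** The proof of (16) is unchanged if $\alpha_n=0$ or if the extrapolation term is omitted. It also applies to the anchored extragradient scheme

$$\tilde x_n=\Pi_CJ^{-1}(g_n-\lambda_nAx_n),\qquad x_{n+1}=\Pi_CJ^{-1}(g_n-\lambda_nA\tilde x_n),\qquad g_n=\alpha_nJy+(1-\alpha_n)Jx_n .$$

Indeed, $\tilde x_n$ lies on the opposite edge and has norm at least $r$, so the same computation can be made a second time.

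For vanishing steps, Theorem 2 gives a converse to the first part of Theorem 1.

**Theorem 3.** Let $(\lambda_n)$ be nonincreasing, and let $1/\alpha_{n+1}-1/\alpha_n\le B$ for some $B\ge0$ and all $n$. Then $\Delta_n(L)\to0$ for every $L>0$ if and only if

$$\omega(t\lambda_n)=o(\alpha_n)\quad\text{for every }t>0.\tag{17}$$

**Proof.** We have $\alpha_{n-1}\le(1+B)\alpha_n$. Hence (17) implies $\omega_n=o(\alpha_n)$, and Theorem 1 applies.

Conversely, fix $L$ and $n$, and put $\gamma=\omega(10^{-4}L\lambda_n)$. If $\gamma>0$, Theorem 2 with $\mu=L\lambda_n$ gives

$$\|x_{k+1}\|-1\ge(1-\alpha_k)(\|x_k\|-1)+\gamma,\qquad1\le k\le n.$$

So in all cases $\Delta_{n+1}(L)\ge\gamma T_n$, where $T_n=\sum_{k=1}^nq_{k,n}$. Since $T_1=1$ and $T_{n+1}=(1-\alpha_{n+1})T_n+1$, induction gives $T_n\ge c/\alpha_n$ with $c=\min\{\alpha_1,1/(1+B)\}$. Therefore

$$\Delta_{n+1}(L)\ge c\,\omega(10^{-4}L\lambda_n)/\alpha_n .$$

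As $L$ is arbitrary, (17) follows. ■

## 7. The exact threshold in $L_p$

The bad problem in Theorem 3 depends on $n$. In $L_p$, $2<p<\infty$, one fixed unconstrained problem is enough.

Let $E=\ell_p^2$ and let $|x|$ denote the Euclidean norm, so that $\|x\|\le|x|\le\sqrt2\|x\|$. Take $C=E$ and

$$Ax=\frac{x}{\max\{1,|x|\}}-(1,0).\tag{18}$$

The first term is the Euclidean projection onto the unit disc. Thus $A$ is monotone and 2-Lipschitz from $E$ to $E^*$. It is the gradient of a convex function, and $S=\{(s,0):s\ge1\}$. With $w_n=Jx_n-e_n$, the algorithm becomes

$$\begin{aligned}Jx_{n+1}&=\alpha_nJy+(1-\alpha_n)w_n-\lambda_nAx_n,\\ w_{n+1}&=\alpha_nJy+(1-\alpha_n)w_n-\lambda_nAx_{n+1}.\end{aligned}\tag{19}$$

**Lemma 6.** Let $y=0$ and let the steps be bounded. For the operator (18), it is impossible that both $Ax_n\to0$ and $\sum_{k=1}^n\lambda_k\|Ax_{k+1}\|_*q_{k,n}\to0$.

**Proof.** Otherwise $e_n\to0$, and $w_n\to0$ by (19) and Lemma 2. Then $x_n\to0$, so $Ax_n\to A0\ne0$. ■

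Now we anchor at a solution and start close to it:

$$y=(1,0),\qquad x_0=x_1=J^{-1}(1,-\eta),\qquad\eta>0.\tag{20}$$

The first coordinate of $A$ is nonpositive. By (19), the first coordinates of $w_n$ and $Jx_n$ are therefore at least one. So we can write

$$x_n=|x_n|(\cos\vartheta_n,\sin\vartheta_n),\qquad|x_n|\ge1,\quad|\vartheta_n|<\pi/2,$$

and $Ax_n=(\cos\vartheta_n-1,\sin\vartheta_n)$. Define $u_n,v_n,\beta_n$ by

$$u_n=(-1)^n\sin\vartheta_n,\qquad w_n=\big(1+\beta_n,\ (-1)^{n+1}v_n\big).$$

Then $\beta_1=0$, $\beta_n\ge0$ and $\beta_{n+1}=(1-\alpha_n)\beta_n+\lambda_n(1-\cos\vartheta_{n+1})$. Hence

$$\tfrac12\lambda_nu_{n+1}^2\le\beta_{n+1}-(1-\alpha_n)\beta_n\le\lambda_nu_{n+1}^2.\tag{21}$$

Thus oscillation across the ray $S$ pushes the iterates along it. The next lemma shows that the oscillation persists.

**Lemma 7.** There is $\bar\lambda>0$, depending only on $p$, with the following property. Let $\sup\lambda_n\le\bar\lambda$ and $\lambda_{n+1}/\lambda_n\to1$. Then for every sufficiently small $\eta$ in (20) there is $c>0$ such that

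$$|u_{n+1}|^{p-2}\ge c\,\lambda_n/\|x_{n+1}\|\quad\text{for all large }n.\tag{22}$$

**Proof.** *Step 1: rescaling.* Put $j(t)=|t|^{p-2}t$, $h(x)=\|x\|^{2-p}|x|^{p-1}$ and $h_n=h(x_n)$. Then $Jx_n=h_n\big(j(\cos\vartheta_n),j(\sin\vartheta_n)\big)$. The second coordinates in (19) give

$$h_{n+1}j(u_{n+1})=\lambda_nu_n+(1-\alpha_n)v_n,\qquad v_{n+1}=\lambda_nu_{n+1}-(1-\alpha_n)v_n.\tag{23}$$

Let $r_n=(\lambda_{n-1}/h_n)^{1/(p-2)}$, $U_n=u_n/r_n$ and $V_n=v_n/(\lambda_{n-1}r_n)$. Then

$$j(U_{n+1})=\nu_nU_n+\kappa_nV_n,\qquad V_{n+1}=U_{n+1}-\kappa_nV_n,\tag{24}$$

where $\nu_n=r_n/r_{n+1}$ and $\kappa_n=(1-\alpha_n)\nu_n\lambda_{n-1}/\lambda_n$.

For $\theta\ge1$ put $\bar U=(2\theta)^{1/(p-2)}$ and $\bar V=(\theta\bar U)^{1/(p-1)}$. At $\theta=1$ we have $\theta^p\bar V^{p-2}=2^{1/(p-1)}<2$. So we can fix $\theta>1$ with

$$\theta^p\bar V^{p-2}\le2.\tag{25}$$

The values of $A$ and their differences have dual norm at most 3, and $\|Jx_n\|_*\ge1$. Hence

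$$\|Jx_{n+1}-Jx_n\|_*\le(2\alpha_n+6\bar\lambda)\|Jx_n\|_*.$$

Away from the origin, $h\circ J^{-1}$ is positive, continuous and homogeneous of degree one. By compactness, $h_{n+1}/h_n$ is as close to one as we wish once $2\alpha_n+6\bar\lambda$ is small. We can therefore choose $\bar\lambda=\bar\lambda(p)$, and then $m\ge3$ independent of $\eta$, so that

$$\nu_n,\kappa_n\in[1/\theta,\theta]\qquad\text{for }n\ge m.$$

*Step 2: an invariant region.* Let

$$Q=\big\{(U,V):\ 0<U\le\bar U,\ \ 0\le V\le\min\{U,\bar V\}\big\}.$$

Suppose that $n\ge m$ and $(U_n,V_n)\in Q$. By (24), $U_{n+1}>0$, $V_{n+1}\le U_{n+1}$ and $U_{n+1}^{p-1}\le2\theta\bar U=\bar U^{p-1}$. By (25),

$$(\kappa_nV_n)^{p-1}\le\theta^{p-1}\bar V^{p-2}V_n\le2V_n/\theta\le U_{n+1}^{p-1},$$

so $V_{n+1}\ge0$. Since $\bar V\ge1$,

$$U_{n+1}^{p-1}\le\bar V^{p-1}+\kappa_nV_n\le(\bar V+\kappa_nV_n)^{p-1},$$

so $V_{n+1}\le\bar V$. Thus $(U_{n+1},V_{n+1})\in Q$.

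*Step 3: entering the region.* Fix $n$ and let $\eta\to0$. By continuity $x_n\to y$, so $u_n\to0$ and $h_n\to1$. We claim that $u_n>0$ for small $\eta$ and that $v_n/u_n\to\ell_n$, where $\ell_1=0$ and $\ell_n=\lambda_{n-1}$ for $n\ge2$.

For $n=1$ this follows from $h_1j(u_1)=\eta=-v_1$. If the claim holds for $n$, then (23) gives

$$h_{n+1}j(u_{n+1})=\big(\lambda_n+(1-\alpha_n)\ell_n+o(1)\big)u_n.$$

Hence $u_{n+1}>0$ and $u_n=O(u_{n+1}^{p-1})=o(u_{n+1})$. The second equation in (23) now gives $v_{n+1}/u_{n+1}\to\lambda_n$, which proves the claim.

Thus for small $\eta$ the numbers $V_{m-1}$, $V_m$ and $U_m$ are positive, and $U_m\le1$. By (24), $V_m\le U_m$. So $(U_m,V_m)\in Q$.

*Step 4: the amplitude.* By Steps 2 and 3, $U_{n+1}^{p-1}\ge U_n/\theta>0$ for all $n\ge m$. Taking logarithms gives $\liminf U_n\ge\theta^{-1/(p-2)}$. Since $h_n\le2^{(p-1)/2}\|x_n\|$, this proves (22). ■

The example transfers to every space $L_p$ of dimension at least two. Take disjointly supported unit functions $\phi_1,\phi_2$, and define the norm-one map $P:L_p\to\ell_p^2$ by $Px=(\langle J\phi_1,x\rangle,\langle J\phi_2,x\rangle)$. Use the operator $c_0P^*AP$ with initial data in the span of $\phi_1,\phi_2$. The iterates stay in this span and coincide with the planar iterates for the steps $c_0\lambda_n$. If the steps are bounded, a small $c_0>0$ makes the operator $L$-Lipschitz and ensures $c_0\lambda_n\le\bar\lambda$.

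We can now state the main result.

**Theorem 4.** Let $E=L_p$, $2<p<\infty$, $\dim E\ge2$, and let $L>0$. Assume that (8) holds, that $(\lambda_n)$ is bounded with $\lambda_{n+1}/\lambda_n\to1$, and that $(\alpha_n/\lambda_n)$ is monotone or of bounded variation. Then Algorithm 1 converges strongly to $\Pi_Sy$ for all problems with constant $L$ and all initial data if and only if

$$\frac{\alpha_n}{\lambda_n}\to0\qquad\text{and}\qquad\Lambda_n:=\sum_{k=1}^n\lambda_k^{p/(p-2)}\prod_{i=k+1}^n(1-\alpha_i)\to0.\tag{26}$$

If $(\Lambda_n)$ is unbounded, then the iterates are unbounded on some problem with $C=E$.

**Proof.** By (6) and the assumptions on the parameters, (26) implies (9) and (10). So sufficiency follows from Theorem 1.

For necessity we may work with (18) and assume $\sup\lambda_n\le\bar\lambda$, since rescaling the steps does not affect (26).

If $\alpha_n/\lambda_n\not\to0$, then $\inf\alpha_n/\lambda_n>0$. Convergence to a solution for $y=0$ would give $Ax_n\to0$ and $\lambda_n\|Ax_{n+1}\|_*=o(\alpha_n)$. This contradicts Lemmas 2 and 6.

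Now take the data (20) with small $\eta$, and suppose that $(x_n)$ is bounded. By (21) and (22), there is $c'>0$ such that

$$\beta_{n+1}\ge(1-\alpha_n)\beta_n+c'\lambda_n^{p/(p-2)}$$

for large $n$. Lemma 2 gives $\beta_{n+1}\ge c'\Lambda_n-o(1)$. Since $(w_n)$ is bounded, so is $(\Lambda_n)$. This proves the last assertion. If moreover $x_n\to\Pi_Sy=y$, then $w_n\to Jy$. Hence $\beta_n\to0$ and $\Lambda_n\to0$. ■

For $\lambda_n=(n+1)^{-a}$ and $\alpha_n=(n+1)^{-b}$, with $a\ge0$ and $0<b\le1$, Lemma 2 shows that (26) is equivalent to

$$\Big(1-\frac2p\Big)b<a<b.$$

**Corollary 2.** Let $E$ and $L$ be as in Theorem 4. Assume that (8) holds and that $(\lambda_n)$ is bounded with $\lambda_{n+1}/\lambda_n\to1$. For every $s>1/(p-1)$ there are a problem with constant $L$ and $C=E$, and initial data, for which $\|Ax_n\|_*$ is not $O(n^{-s})$.

**Proof.** Again we work with (18) and $\sup\lambda_n\le\bar\lambda$. Suppose that the estimate holds both for the data (20) with small $\eta$ and for a run with $y=0$.

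In the first run $u_n=O(n^{-s})$, so $\vartheta_n\to0$. For large $n$, the norm of $Jx_{n+1}$ is then at most twice its first coordinate. By (19), $\|x_{n+1}\|\le2(1+\beta_n+\bar\lambda)$. Now (22) and (21) give, for large $n$ and a constant $K$,

$$\lambda_n\le K(1+\beta_n)n^{-s(p-2)},\qquad1+\beta_{n+1}\le(1+\beta_n)(1+Kn^{-sp}).$$

Since $sp>1$, the sequence $(\beta_n)$ is bounded. Hence $\lambda_n=O(n^{-s(p-2)})$.

In the second run, $\lambda_n\|Ax_{n+1}\|_*=O(n^{-s(p-1)})$ is then summable. This contradicts Lemmas 2 and 6. ■

**Remark 4.** For $2<p<4$, extrapolation is needed to obtain the whole range (26). Omit it, and take $C=\ell_p^2$, $y=0$ and $A(s,t)=(-t,s)$. The dual norm satisfies [20]

$$\|g+g'\|_*^2\ge\|g\|_*^2+2\langle g',J^{-1}g\rangle+\frac{\|g'\|_*^2}{p-1}.$$

Since $\langle Ax,x\rangle=0$ and $\|Ax\|_*\ge\|x\|$, we obtain

$$\|x_{n+1}\|^2\ge\Big((1-\alpha_n)^2+\frac{\lambda_n^2}{p-1}\Big)\|x_n\|^2.$$

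For $x_1\ne0$ these iterates tend to infinity throughout the nonempty range $(1-2/p)b<a<b/2$, where Algorithm 1 always converges.

## 8. Conclusions

With steps bounded away from zero, the regularized operator extrapolation algorithm with the Alber projection extends exactly to the 2-uniformly convex spaces. In every other smooth uniformly convex space such steps can cause exponential growth, and suitable vanishing steps restore strong convergence. For regular parameters, the function $\omega$ gives the exact threshold in two senses: for the uniform guarantee of Theorem 3 in every space, and for convergence on each individual problem in $L_p$, $p>2$.

We have not optimized the absolute constants, so in a Hilbert space Theorem 1 does not replace the theorem of [1]. Corollary 2 concerns $p>2$ and says nothing about the estimate $O(1/n)$ in Hilbert spaces. We do not know whether the residual exponent $1/(p-1)$ is attained, or whether the assumption $\lambda_{n+1}/\lambda_n\to1$ can be removed from Theorem 4.
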